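# STABILITY OF SEMIALGEBRAIC CONSTRAINT SYSTEMS WITHOUT REGULARITY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We prove a stability theorem valid for every finite-dimensional semialgebraic constraint system, at every parameter value and every solution, with no constraint qualification. Each system has finitely many polynomials in the parameter such that, if a perturbation changes them by a small relative amount $r$, then every solution persists and its coordinates change by a relative amount $O(r)$. We prove the existence of these polynomials but do not bound their degrees. It follows that, off an algebraic hypersurface, the rate of metric regularity is at most a constant times the norm of the solution divided by the distance to this hypersurface. We also show that, on a compact parameter set, a continuous semialgebraic solution mapping with nonempty compact convex values is a Lipschitz function of finitely many radicals of polynomials. As applications, we obtain directional estimates of arbitrary order for smooth systems with a semialgebraic constraint set, and absolute continuity of the above solution mappings along sufficiently smooth curves of data.

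**Key words.** Metric regularity, directional regularity, error bound, implicit function, semialgebraic multifunction, sensitivity.

**AMS subject classifications.** 49J53, 49K40, 90C31, 14P10.

## 1 Introduction. Relative Perturbations

Given a mapping $F:\Sigma\times\mathbf R^n\to\mathbf R^m$ and a closed set $Q\subset\mathbf R^m$, let

$$D(\sigma)=\{x\in\mathbf R^n\mid F(\sigma,x)\in Q\}. \tag{1.1}$$

We ask which changes of the parameter $\sigma$ a solution survives, and how far it has to move, when no regularity is assumed.

For smooth $F$ and convex $Q$, Robinson's constraint qualification (CQ) at $x_0\in D(\sigma_0)$ yields the estimate

$$\operatorname{dist}(x,D(\sigma))\le c\operatorname{dist}(F(\sigma,x),Q) \tag{1.2}$$

near $(\sigma_0,x_0)$ [22]. Arutyunov, Avakov and Izmailov [1] replaced this CQ by *regularity in a direction* $\bar y$:

$$0\in\operatorname{int}\Big(F(\sigma_0,x_0)+\operatorname{im}\frac{\partial F}{\partial x}(\sigma_0,x_0)-\operatorname{cone}\{\bar y\}-Q\Big). \tag{1.3}$$

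By [1, Theorem 2.1], condition (1.3) provides $\delta>0$ such that (1.2) holds for those $(\sigma,x)$ near $(\sigma_0,x_0)$ which satisfy

$$F(\sigma,x)\in Q-\operatorname{cone}B_\delta(\bar y). \tag{1.4}$$

Here $B_\delta(\bar y)$ is a closed ball. Thus a degenerate system still responds at a linear rate to suitable perturbations. This idea has been developed under various other regularity hypotheses; see, e.g., [2, 13, 16, 17].

We show that for semialgebraic data an estimate of this kind always exists, provided the perturbation is measured properly. A set is semialgebraic if it is a finite Boolean combination of sets given by polynomial inequalities. A mapping or multifunction is semialgebraic if its graph is.

**Definition 1.1** Let $\mathcal G$ be a finite set of real polynomials on $\mathbf R^p$. The *relative perturbation* from $\sigma$ to $\sigma'$ is

$$r_{\mathcal G}(\sigma,\sigma')=\max_{g\in\mathcal G}\frac{|g(\sigma')-g(\sigma)|}{|g(\sigma)|},$$

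where $0/0=0$, and $a/0=+\infty$ for $a>0$.

For example, Cramer's rule bounds the relative change of the solution of a nonsingular linear system by the relative changes of finitely many determinants. In Section 2 we prove that *every* semialgebraic multifunction $D$ has such a set $\mathcal G$: if $r_{\mathcal G}(\sigma,\sigma')\le\varepsilon$, then

$$\operatorname{dist}(x,D(\sigma'))\le c\,\|x-x_0\|\,r_{\mathcal G}(\sigma,\sigma')\qquad\forall\,x\in D(\sigma). \tag{1.5}$$

Here $x_0$ is any fixed point, and the constants $\varepsilon$ and $c$ serve the whole graph of $D$. Theorem 2.1 gives this estimate coordinatewise and provides an implicit function through each solution. Besides (1.1), it covers solution mappings of optimization problems, variational inequalities and equilibrium problems with semialgebraic data.

The earlier unconditional results are of a different kind. The Łojasiewicz inequality gives Hölder estimates, with exponents that may be exponentially small in the dimension [4]. Theorems of Sard type give regularity outside a small set of parameters [6, 15], or bound the size of the set of nearly critical values [24]. For a scalar parameter, the rate of regularity is controlled in [9].

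A bound on this rate by the *first* power of the reciprocal distance to an exceptional set is known for convex multifunctions [21], linear programs [20] and several problems of numerical algebra [11]. For a single function, gradient bounds of this type follow from preparation theorems (see [23] for these theorems). In Section 3 we derive such a bound from (1.5) for all semialgebraic multifunctions, uniformly over all solutions.

Estimate (1.5) does not apply when the perturbation changes the sign of some $g\in\mathcal G$, and solutions may then disappear. In Section 4 we suppose that $D$ is continuous on a compact set and has nonempty compact convex values. We prove that, for some $\mathcal G$ and some odd $k$, the Hausdorff distance satisfies

$$\operatorname{haus}(D(\sigma),D(\sigma'))\le c\max_{g\in\mathcal G}\big|g(\sigma)^{1/k}-g(\sigma')^{1/k}\big| \tag{1.6}$$

for *all* $\sigma,\sigma'$ in this set. In particular, a continuous optimal value or a continuous unique solution of a semialgebraic problem is a Lipschitz function of finitely many unnested radicals. The closest work known to us is that of Parusiński and Rainer [18, 19] on the roots of one polynomial equation. In [18], formulas with radicals are obtained after a resolution of singularities.

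Section 5 contains applications, including an extension of [1, Lemma 4.1] to smooth systems that need not be regular in any direction.

Two limitations should be stated. Unlike [1], we work with finite-dimensional $x$ and semialgebraic $Q$. Also, our proof of the existence of $\mathcal G$ gives no bound on the number or the degrees of its elements.

## 2 Relative Stability Theorem

We use the Tarski–Seidenberg theorem [5] without further mention. A *partition* is always finite and consists of semialgebraic sets.

Call a function $\psi:\mathbf R^p\to\mathbf C$ *controlled on* $A\subset\mathbf R^p$ if there exist $\mathcal G$, $\varepsilon>0$ and $c>0$ such that

$$|\psi(\sigma')-\psi(\sigma)|\le c\,|\psi(\sigma)|\,r_{\mathcal G}(\sigma,\sigma')$$

for all $\sigma,\sigma'\in A$ with $r_{\mathcal G}(\sigma,\sigma')\le\varepsilon$. If $A=\mathbf R^p$, we simply say that $\psi$ is controlled. Enlarging $\mathcal G$ and $c$ and reducing $\varepsilon$ preserve this property, so finitely many functions can be handled with the same $\mathcal G,\varepsilon,c$. We note two rules.

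(a) Products of functions controlled on $A$ are controlled on $A$. So are their quotients, if the denominator has no zeros.

(b) A function controlled on each piece of a partition of $A$ is controlled on $A$.

For (b), add to $\mathcal G$ the polynomials describing the pieces. If $r_{\mathcal G}(\sigma,\sigma')<1$, each of them has the same sign at $\sigma$ and $\sigma'$, so these points lie in the same piece.

Sums are not covered by these rules, because of cancellation. This is the difficulty in the next proposition. Its proof uses induction through the roots of the derivative, a device of Cohen [8]. The results of this section can be viewed as real, quantitative counterparts of quantifier elimination relative to leading terms in Henselian fields [3, 12].

**Proposition 2.1** *Every semialgebraic function $\mathbf R^p\to\mathbf C$ is controlled.*

**Proof.** Let $\mathcal S$ be the ring of all such functions. A complex polynomial is controlled by its real and imaginary parts. By (b), the functions that are polynomial on each piece of some partition form a ring of controlled functions. By Zorn's lemma, this ring lies in a maximal subring $\mathcal L\subset\mathcal S$ consisting of controlled functions. We must show that $\mathcal L=\mathcal S$.

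*Step 1: reduction to linear factors.* The fractions $a/b$, with $a,b\in\mathcal L$ and $b$ nowhere zero, form a ring of controlled functions. Hence they belong to $\mathcal L$. Moreover, $\mathcal L$ contains the indicator functions of semialgebraic sets. This gives a third rule.

(c) If $R\in\mathcal L[X]$ has constant degree $e$ on a semialgebraic set $A$, then on $A$ it equals its $e$-th coefficient times a monic polynomial of degree $e$ from $\mathcal L[X]$.

Let $\psi\in\mathcal S$ be real-valued. For each $\sigma$, one of the polynomials describing the graph of $\psi$ vanishes at $(\sigma,\psi(\sigma))$ without vanishing on the whole line $\{\sigma\}\times\mathbf R$. Otherwise the graph would contain a vertical interval. Partition $\mathbf R^p$ according to this polynomial and its degree in the last variable, apply (c), and multiply the resulting monic polynomials. This shows that $\psi$ is integral over $\mathcal L$. Taking real and imaginary parts, we see that all of $\mathcal S$ is integral over $\mathcal L$.

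Suppose that $\mathcal L\ne\mathcal S$. Choose $\psi\in\mathcal S\setminus\mathcal L$ and a monic $P\in\mathcal L[X]$ with $P(\psi)=0$, so that $N=\deg P\ge2$ is as small as possible.

Consider any monic polynomial over $\mathcal L$ of degree less than $N$. Its roots, ordered lexicographically, are semialgebraic functions, and they belong to $\mathcal L$ by the minimality of $N$. In particular,

$$P'(X)=N\prod_{i=1}^{N-1}(X-b_i),\qquad b_i\in\mathcal L .$$

Each element of $\mathcal L[\psi]$ has the form $R(\psi)$ with $\deg R<N$. By (c), it is piecewise the product of an element of $\mathcal L$ and factors $\psi-b$ with $b\in\mathcal L$. It therefore suffices to show that every such factor is controlled. Indeed, $\mathcal L[\psi]$ then consists of controlled functions, contradicting the maximality of $\mathcal L$.

Fix $b\in\mathcal L$, and put

$$T=\psi-b,\qquad A_b=\big\{\sigma\ \big|\ |T(\sigma)|\le\min_i|\psi(\sigma)-b_i(\sigma)|\big\}.$$

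*Step 2: $T$ is controlled on $A_b$.* By (b), we may discard the part where $T=0$. On the remaining part $P'(\psi)\ne0$. Write $P(b+X)=\sum_j a_jX^j$, where $a_j\in\mathcal L$, and set

$$H_\sigma(z)=\frac{P(b+Tz)}{T\,P'(\psi)}=\sum_{j=0}^Nh_j(\sigma)z^j,\qquad h_j=\frac{a_jT^j}{T\,P'(\psi)} .$$

Then

$$H_\sigma(1)=0,\qquad H_\sigma'(z)=\prod_{i=1}^{N-1}\Big(1+(z-1)\frac{T}{\psi-b_i}\Big).$$

The fractions in this product have modulus at most 1. Hence the $h_j$ are bounded by a constant depending only on $N$, and there exists $\eta\in(0,1)$, depending only on $N$, such that

$$|H_\sigma(z)|\ge|z-1|/2\qquad\text{if }|z-1|\le\eta. \tag{2.1}$$

Since $\sum jh_j=1$, some coefficient has modulus at least $N^{-2}$. Since $\sum h_j=0$, there are then two indices $k<l$ with $|h_k|,|h_l|\ge N^{-3}$. Partition our set so that, on each piece, $k$ and $l$ are fixed and the bounded functions $h_k$, $h_l$ and $T/|T|$ have small oscillation.

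Let $\mathcal G$ control all the $a_j$. Take $\sigma,\sigma'$ in one piece, and put $r=r_{\mathcal G}(\sigma,\sigma')$ and $z=T(\sigma')/T(\sigma)$. For small $r$ we have $a_j(\sigma')=(1+\theta_j)a_j(\sigma)$ with $|\theta_j|\le cr$. Therefore

$$z^{l-k}=\frac{h_l(\sigma')\,h_k(\sigma)}{h_l(\sigma)\,h_k(\sigma')}\cdot\frac{1+\theta_k}{1+\theta_l}.$$

This makes $|z|$ close to 1, while the small oscillation of $T/|T|$ makes $z/|z|$ close to 1. We can thus fix the partition and $\varepsilon>0$ so that $|z-1|\le\eta$ whenever $r\le\varepsilon$.

Now divide the equality $\sum_j a_j(\sigma')T(\sigma')^j=0$ by the value of $TP'(\psi)$ at $\sigma$. We get

$$H_\sigma(z)=-\sum_j\theta_jh_j(\sigma)z^j .$$

By (2.1), $|z-1|$ is at most a constant times $r$. So $T$ is controlled on each piece, and hence on $A_b$.

*Step 3: $T$ is controlled off $A_b$.* Partition the complement of $A_b$ according to the first index $i$ minimizing $|\psi-b_i|$. The corresponding piece lies in $A_{b_i}$, and on it

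$$T=(\psi-b_i)+(b_i-b),\qquad|\psi-b_i|\le|T|,\qquad|b_i-b|\le2|T| .$$

The first summand is controlled there by Step 2, and the second belongs to $\mathcal L$. Adding the two estimates shows that $T$ is controlled on the piece. Rule (b) completes the proof. ∎

The next proposition passes from functions to sets. Put

$$U_{\mathcal G}(\sigma,\varepsilon)=\{\sigma'\mid r_{\mathcal G}(\sigma,\sigma')\le\varepsilon\}.$$

If $\varepsilon\le1/2$, any two points $\sigma',\sigma''$ of this set satisfy $r_{\mathcal G}(\sigma',\sigma'')\le4\varepsilon$.

**Proposition 2.2** *For every finite set $\mathcal P$ of real polynomials on $\mathbf R^p\times\mathbf R^n$ there exist $\mathcal G$, $\varepsilon>0$ and $c>0$ with the following property. For each $(\sigma,x)$ there is a semialgebraic mapping $\xi:U_{\mathcal G}(\sigma,\varepsilon)\to\mathbf R^n$ such that $\xi(\sigma)=x$ and*

$$r_{\mathcal P}\big((\sigma',\xi(\sigma')),(\sigma'',\xi(\sigma''))\big)\le c\,r_{\mathcal G}(\sigma',\sigma'')\qquad\forall\,\sigma',\sigma''\in U_{\mathcal G}(\sigma,\varepsilon). \tag{2.2}$$

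**Proof.** First let $n=1$. On each piece of a suitable partition of $\mathbf R^p$, every polynomial of $\mathcal P$ is a product of a leading coefficient (possibly zero) and factors $x-\psi_i(\sigma)$. Let $\psi_1,\dots,\psi_s$ be the zero function together with all these roots, extended by zero to semialgebraic functions on $\mathbf R^p$.

By Proposition 2.1, we can choose $\mathcal G$ which describes the pieces and controls, with a constant $c_1$, the leading coefficients and all the functions $u_{ij}=\operatorname{Re}\psi_j-\psi_i$.

Given $(\sigma,x)$, choose $j$ minimizing $|x-\operatorname{Re}\psi_j(\sigma)|$, and define

$$\xi(\sigma')=x+\operatorname{Re}\psi_j(\sigma')-\operatorname{Re}\psi_j(\sigma),\qquad v_i=\xi-\psi_i .$$

The functions $v_i$ and $u_{ij}$ differ by a constant. By the choice of $j$,

$$|u_{ij}(\sigma)|\le|x-\operatorname{Re}\psi_j(\sigma)|+|x-\psi_i(\sigma)|\le2|v_i(\sigma)| .$$

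Hence, for small $\varepsilon$ independent of $(\sigma,x)$, we have $|u_{ij}(\sigma')|\le4|v_i(\sigma)|\le8|v_i(\sigma')|$ for all $\sigma'\in U_{\mathcal G}(\sigma,\varepsilon)$. It follows that

$$|v_i(\sigma'')-v_i(\sigma')|=|u_{ij}(\sigma'')-u_{ij}(\sigma')|\le8c_1|v_i(\sigma')|\,r_{\mathcal G}(\sigma',\sigma'').$$

The set $U_{\mathcal G}(\sigma,\varepsilon)$ lies in one piece, so multiplying the factors gives (2.2).

For $n>1$, apply this case to the last coordinate. It yields a set $\mathcal P_1$ of polynomials on $\mathbf R^p\times\mathbf R^{n-1}$ and a number $\varepsilon_1$. Apply the induction hypothesis to $\mathcal P_1$ to construct the first $n-1$ components of $\xi$. For small $\varepsilon$, their graph lies in $U_{\mathcal P_1}((\sigma,x_1,\dots,x_{n-1}),\varepsilon_1)$, where the last component is defined. Composing the two mappings gives (2.2). ∎

We now obtain the main result of this section.

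**Theorem 2.1** *Let $D:\mathbf R^p\to2^{\mathbf R^n}$ be a semialgebraic multifunction, and let $x_0\in\mathbf R^n$. Then there exist a finite set $\mathcal G$ of polynomials, $\varepsilon>0$ and $c>0$ with the following property.*

*For each $\sigma\in\mathbf R^p$ and each $x\in D(\sigma)$ there is a semialgebraic mapping $\xi:U_{\mathcal G}(\sigma,\varepsilon)\to\mathbf R^n$ such that $\xi(\sigma)=x$ and, for all $\sigma',\sigma''\in U_{\mathcal G}(\sigma,\varepsilon)$,*

$$\xi(\sigma')\in D(\sigma'),\qquad|\xi_i(\sigma'')-\xi_i(\sigma')|\le c\,|(x-x_0)_i|\,r_{\mathcal G}(\sigma',\sigma''),\quad i=1,\dots,n. \tag{2.3}$$

*In particular,* (1.5) *holds whenever $r_{\mathcal G}(\sigma,\sigma')\le\varepsilon$.*

**Proof.** Apply Proposition 2.2 to the polynomials describing the graph of $D$, together with the coordinates of $x-x_0$. Reduce $\varepsilon$ so that $c\varepsilon<1$. All these polynomials then keep their signs along the graph of $\xi$, which gives the inclusion. Moreover, $|(\xi(\sigma')-x_0)_i|\le2|(x-x_0)_i|$, so (2.2) gives the estimate with the constant $2c$. ∎

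**Remark 2.1** The coefficients of a polynomial mapping can be taken as the parameter. Hence one set $\mathcal G$ serves all polynomial systems with given $n$, $Q$ and degree. Conversely, the multifunction $D(\sigma)=\{(g(\sigma))_{g\in\mathcal G}\}$, with $x_0=0$, shows that each $r_{\mathcal G}$ is the exact relative change of the solution of some system.

## 3 Metric Regularity off a Hypersurface

Estimate (2.3) depends on the direction of the perturbation, and it also applies within the zero sets of the polynomials. Discarding this information, we get a statement in terms of Euclidean distances.

**Theorem 3.1** *Let $D:\mathbf R^p\to2^{\mathbf R^n}$ be a semialgebraic multifunction, and let $x_0\in\mathbf R^n$. Then there exist a nonzero polynomial $h$ with zero set $\Delta\ne\emptyset$, $\varepsilon>0$ and $c>0$ such that the following holds for each $\sigma\notin\Delta$, with $R=\operatorname{dist}(\sigma,\Delta)$.*

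*(i) Through each $x\in D(\sigma)$ there passes a selection of $D$ defined on $B_{\varepsilon R}(\sigma)$ and Lipschitz-continuous with modulus $c\|x-x_0\|/R$.*

*(ii) If $x\in\mathbf R^n$ and $\operatorname{dist}(\sigma,D^{-1}(x))<\varepsilon R$, then*

$$\operatorname{dist}(x,D(\sigma))\le c\,\frac{\|x-x_0\|}{R}\operatorname{dist}(\sigma,D^{-1}(x)).$$

**Proof.** Take $\mathcal G$ from Theorem 2.1. Let $h$ be the product of $\sigma_1$ and all nonzero polynomials among $g$ and $\partial g/\partial\sigma_i$, where $g\in\mathcal G$ and $i=1,\dots,p$.

Let $g\in\mathcal G$ be nonzero, of degree $N$, and let $e_i$ be a coordinate vector. The function $s\mapsto g(\sigma+se_i)$ is monotone and has constant sign on $(-R,R)$. Its modulus is therefore at most $|g(\sigma)|$ on $[0,R]$ or on $[-R,0]$. Markov's inequality for the derivative of a polynomial gives

$$\Big|\frac{\partial g}{\partial\sigma_i}(\sigma)\Big|\le\frac{2N^2|g(\sigma)|}{R}.$$

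Thus $\|\nabla\log|g|\,\|\le C/\operatorname{dist}(\cdot,\Delta)$ off $\Delta$. Integrating along segments, we obtain a constant $C'$ such that

$$r_{\mathcal G}(\sigma',\sigma'')\le C'\|\sigma'-\sigma''\|/R\qquad\forall\,\sigma',\sigma''\in B_{R/2}(\sigma).$$

For small $\varepsilon$, assertion (i) now follows from Theorem 2.1. For (ii), apply that theorem at $(\sigma',x)$, where $\sigma'\in D^{-1}(x)\cap B_{\varepsilon R}(\sigma)$, and take the infimum over $\sigma'$. ∎

Let $F:\mathbf R^n\to\mathbf R^m$ and $Q$ be semialgebraic. For $D(y)=F^{-1}(Q+y)$, assertion (ii) reads

$$\operatorname{dist}(x,F^{-1}(Q+y))\le c\,\frac{\|x-x_0\|}{\operatorname{dist}(y,\Delta)}\operatorname{dist}(F(x)-y,Q), \tag{3.1}$$

provided $\operatorname{dist}(F(x)-y,Q)<\varepsilon\operatorname{dist}(y,\Delta)$.

**Example 3.1** The power of $R$ in Theorem 3.1 cannot be lowered, even for bounded $D$. Let $D(\sigma)=\{\sigma_1/\|\sigma\|\}$ for $\sigma\in\mathbf R^2\setminus\{0\}$. Whatever $h$ is, on all but finitely many rays from the origin we have $R\ge\kappa\|\sigma\|$ near 0 for some $\kappa>0$, while the gradient of the solution is of order $1/\|\sigma\|$.

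Nor can $\Delta$ be replaced by the set of parameters for which Robinson's CQ fails at some solution. For the equation $x^3+\sigma_2^2x=\sigma_1$, this set is $\{0\}$. At $\sigma=(2s^3,s)$ the solution is $x=s$, and $\partial x/\partial\sigma_1=1/(4s^2)$, whereas $|x-x_0|/\|\sigma\|=O(1/s)$.

## 4 Stability in Radicals

Let $S\subset\mathbf R^p$ be a compact semialgebraic set, and let $W\subset\mathbf R^n$ be a closed ball. Call a semialgebraic function $f:S\times W\to\mathbf R$ *admissible* if it is differentiable in $x$ and both $f$ and $\nabla_xf$ are continuous. Put

$$d_f(\sigma,\sigma')=\max_{x\in W}|f(\sigma,x)-f(\sigma',x)| .$$

By the Łojasiewicz inequality [5, Section 2.6], continuous semialgebraic mappings on compact sets are Hölder-continuous. Hence there exist $C>0$ and a positive integer $l$ such that

$$|f(\sigma,x)-f(\sigma',x)|+\|\nabla_xf(\sigma,x)-\nabla_xf(\sigma',x)\|\le C\|\sigma-\sigma'\|^{1/l}. \tag{4.1}$$

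We need two lemmas.

**Lemma 4.1** *Let $f$ be admissible, and let $\pi:S\to S$ be semialgebraic, not necessarily continuous. Then there exist $\mathcal G$, $\varepsilon>0$ and $c>0$ such that*

$$|d_f(\sigma,\sigma')-d_f(\pi(\sigma),\pi(\sigma'))|\le c\,\|\sigma-\pi(\sigma)\|^{1/l}\,r_{\mathcal G}(\sigma,\sigma')$$

*for all $\sigma,\sigma'\in S$ with $r_{\mathcal G}(\sigma,\sigma')\le\varepsilon$.*

**Proof.** Put $H(\sigma,x)=f(\sigma,x)-f(\pi(\sigma),x)$ and $\nu(\sigma)=C\|\sigma-\pi(\sigma)\|^{1/l}$. By (4.1), both $|H(\sigma,\cdot)|$ and the Lipschitz constant of $H(\sigma,\cdot)$ on $W$ are at most $\nu(\sigma)$.

Apply Theorem 2.1, with base point 0, to the multifunction

$$\sigma\mapsto\{(x,H(\sigma,x),\nu(\sigma))\mid x\in W\},$$

taken to be empty off $S$. Let $r=r_{\mathcal G}(\sigma,\sigma')$ be small. For each $x\in W$ we get $x'\in W$ such that

$$\|x'-x\|\le c_1r,\qquad|H(\sigma',x')-H(\sigma,x)|\le c_1\nu(\sigma)r,\qquad\nu(\sigma')\le2\nu(\sigma).$$

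Therefore $|H(\sigma',x)-H(\sigma,x)|\le3c_1\nu(\sigma)r$ for all $x\in W$, which implies the assertion. ∎

Let $\mathbf R^*$ be a real closed field containing $\mathbf R$. Semialgebraic sets and functions extend to $\mathbf R^*$, and first-order statements about them remain true, by the transfer principle [5, Chapter 5]. In particular, this applies to (4.1) and to the estimate of Lemma 4.1. Denote the extension of $S$ by $S^*$.

For $\sigma\in S^*$, let $K_\sigma$ be the field of elements of $\mathbf R^*$ algebraic over $\mathbf R(\sigma)$. It is real closed, and it consists of the values at $\sigma$ of real semialgebraic functions. Let $\operatorname{td}\sigma\le p$ be its transcendence degree over $\mathbf R$.

Call $z\in K_\sigma$ *negligible* if for each nonzero $w\in K_\sigma$ there is a positive integer $k$ with $|z|^k\le|w|$. The next lemma is a standard piece of valuation theory, and we include its proof.

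**Lemma 4.2** *If $\sigma\in S^*\setminus\mathbf R^p$, there exists a semialgebraic mapping $\pi:S\to S$ such that $\|\sigma-\pi(\sigma)\|$ is negligible in $K_\sigma$ and $\operatorname{td}\pi(\sigma)<\operatorname{td}\sigma$.*

**Proof.** The field $K=K_\sigma$ properly contains $\mathbf R$, so it has a positive infinitesimal $w_1$. Thus negligible elements are infinitesimal.

Nonzero negligible elements exist. Otherwise we could choose $w_2,w_3,\dots\in K$ with $0<w_{j+1}<w_j^k$ for all $j,k$. The ratio of two distinct monomials in these elements is infinitesimal or infinite. They would therefore be algebraically independent over $\mathbf R$, which is impossible.

Let $O$ consist of 0 and all nonzero $z\in K$ such that $1/z$ is not negligible. This set is symmetric and convex, contains $\mathbf R$, and is closed under squaring. Hence it is a ring. Its nonunits are exactly the negligible elements.

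Let $K_0$ be a maximal subfield of $O$ containing $\mathbf R$. An element of $K$ algebraic over $K_0$ is bounded by an element of $K_0$, so it lies in $O$. By maximality, $K_0$ is algebraically closed in $K$, and hence real closed. Since $K_0$ has no nonzero negligible elements, $K_0\ne K$. Its transcendence degree is thus less than $\operatorname{td}\sigma$.

Every $z\in O$ differs from some $a\in K_0$ by a negligible element. Otherwise all the elements $z-a$ and $(z-a)^2+b^2$, with $a,b\in K_0$, would be units of $O$. Then $K_0(z)$ would be a larger subfield of $O$.

The coordinates of $\sigma$ lie in $O$, since $S$ is bounded. So there exists $s\in K_0^p$ with $\|\sigma-s\|$ negligible. The distance from $s$ to $S^*$ is negligible and belongs to $K_0$. It is therefore zero, and $s\in S^*$. Write $s=\pi(\sigma)$ with $\pi$ semialgebraic, and redefine $\pi$ as the identity at those points of $S$ which it sends outside $S$. ∎

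**Theorem 4.1** *Let $S\subset\mathbf R^p$ be a compact semialgebraic set. Let $D:S\to2^{\mathbf R^n}$ be semialgebraic, have nonempty compact convex values, and be continuous in the Hausdorff metric.*

*Then there exist a finite set $\mathcal G$ of polynomials, an odd positive integer $k$ and $c>0$ such that* (1.6) *holds for all $\sigma,\sigma'\in S$. In particular, this applies to every continuous semialgebraic mapping $S\to\mathbf R^n$.*

**Proof.** Let $W$ contain all the sets $D(\sigma)+B_1(0)$, and put $f_0(\sigma,x)=\operatorname{dist}(x,D(\sigma))^2$. The gradient of $f_0$ in $x$ is twice the difference between $x$ and its projection onto $D(\sigma)$. This projection is continuous in $(\sigma,x)$, so $f_0$ is admissible.

Suppose that $a\in D(\sigma)$ is at distance $\gamma>0$ from its projection $b$ onto $D(\sigma')$. At $x=a+(a-b)/\gamma$ we have $f_0(\sigma',x)=(1+\gamma)^2$ and $f_0(\sigma,x)\le1$. Hence

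$$\operatorname{haus}(D(\sigma),D(\sigma'))\le d_{f_0}(\sigma,\sigma').$$

Call the right-hand side of (1.6), for any $\mathcal G$, odd $k$ and real $c>0$, a *radical distance*. Any two radical distances are bounded on $S\times S$ by a third, because $g^{1/k}=(g^{1/(kk')})^{k'}$. It suffices to bound $d_{f_0}$ by a radical distance.

For $\sigma,\sigma'\in S^*$, let $M(\sigma,\sigma')$ be the set of $z\in\mathbf R^*$ such that $|z|$ is at most the value at $(\sigma,\sigma')$ of some radical distance. This is a real linear subspace of $\mathbf R^*$. We claim that, for every $\mathbf R^*$,

$$d_{f_0}(\sigma,\sigma')\in M(\sigma,\sigma')\qquad\forall\,\sigma,\sigma'\in S^*. \tag{4.2}$$

The claim implies the theorem. Indeed, suppose that for each radical distance $\varrho$ there is a pair $(\sigma_\varrho,\sigma'_\varrho)$ at which $d_{f_0}>\varrho$. The sets $\{\varrho'\mid\varrho'\ge\varrho\text{ on }S\times S\}$ have the finite intersection property, so they lie in an ultrafilter. In the corresponding ultrapower $\mathbf R^*$ of $\mathbf R$, the chosen pairs define a pair violating (4.2).

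We prove (4.2) by induction on $\operatorname{td}\sigma+\operatorname{td}\sigma'$. We may assume that $\sigma\ne\sigma'$. Write $M=M(\sigma,\sigma')$. Apart from one case settled directly, we shall find $s,s'\in S^*$ with a smaller sum of transcendence degrees such that

$$d_f(\sigma,\sigma')-d_f(s,s')\in M\qquad\text{for every admissible }f. \tag{4.3}$$

This is enough. The functions $g(\sigma)^{1/k}$ are admissible, so (4.3) gives $M(s,s')\subset M$. The induction hypothesis then gives $d_{f_0}(s,s')\in M$, and (4.3) with $f=f_0$ gives (4.2).

*Case 1: $r_{\mathcal G}(\sigma,\sigma')$ is zero or infinitesimal for every $\mathcal G$.* Then $\sigma\notin\mathbf R^p$, since otherwise the real polynomial $\|\cdot-\sigma\|^2$ would vanish at $\sigma'$. Take $\pi$ from Lemma 4.2, and put $s=\pi(\sigma)$ and $s'=\pi(\sigma')$. We have $\operatorname{td}s<\operatorname{td}\sigma$ and $\operatorname{td}s'\le\operatorname{td}\sigma'$.

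By Lemma 4.1, the difference in (4.3) has modulus at most $c\nu r$, where $\nu=\|\sigma-s\|^{1/l}$ is negligible and $r=r_{\mathcal G}(\sigma,\sigma')$. If $r\ne0$, then $r=|g(\sigma')/g(\sigma)-1|$ for some $g$ with $g(\sigma)\ne0$. Choose an odd $k$ with $\nu\le|g(\sigma)|^{1/k}$. Since $r$ is infinitesimal,

$$\nu r\le2k\,|g(\sigma)|^{1/k}\,\Big|\Big(\frac{g(\sigma')}{g(\sigma)}\Big)^{1/k}-1\Big|=2k\,\big|g(\sigma')^{1/k}-g(\sigma)^{1/k}\big| .$$

This proves (4.3).

*Case 2: $|g(\sigma')-g(\sigma)|>\varepsilon|g(\sigma)|$ for some polynomial $g$ and some real $\varepsilon>0$.* Put $\mu=\max\{|g(\sigma)|,|g(\sigma')|\}>0$. For every odd $k$,

$$\frac{\varepsilon\mu}{1+\varepsilon}\le|g(\sigma')-g(\sigma)|\le k\mu^{1-1/k}\big|g(\sigma')^{1/k}-g(\sigma)^{1/k}\big| ,$$

and hence $\mu^{1/k}\in M$. Since (4.2) is symmetric, we may now suppose that $\mu=|g(\sigma)|$.

If $\sigma\in\mathbf R^p$, then $1\in M$, and (4.2) holds because $d_{f_0}$ is bounded by a real number. This also covers the base of the induction.

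Otherwise, take $s=\pi(\sigma)$ from Lemma 4.2, and put $s'=\sigma'$. By (4.1) and negligibility, for a suitable odd $k$,

$$|d_f(\sigma,\sigma')-d_f(s,\sigma')|\le d_f(\sigma,s)\le C\|\sigma-s\|^{1/l}\le C\mu^{1/k}.$$

This again proves (4.3). ∎

**Example 4.1** Convexity of the values cannot be omitted. On the disc $\|\sigma\|\le1/2$ in $\mathbf R^2$, put $D(0)=[-2,2]$ and

$$D(\sigma)=\big\{x\in[-2,2]\ \big|\ |x-\sigma_1/\|\sigma\||\ge\|\sigma\|\big\},\qquad\sigma\ne0 .$$

This multifunction is continuous. As $\sigma$ runs over a circle $\|\sigma\|=t$, the gap travels from 1 to $-1$ and back, so $D(\sigma)$ traces a curve of length 4 in the Hausdorff metric. On the other hand, each $g^{1/k}$ has a bounded number of intervals of monotonicity on these circles. Its variation therefore tends to 0 with $t$, and (1.6) is impossible.

## 5 Applications to Sensitivity Theory

We return to (1.1), with a normed parameter space $\Sigma$ and a smooth $F$ that need not be semialgebraic. Sensitivity analysis along $\sigma=\sigma_0+td+o(t)$ relies on the estimate

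$$\operatorname{dist}(x,D(\sigma))\le c\Big(1+\frac{\|x-x_0\|}{t}\Big)\operatorname{dist}(F(\sigma,x),Q). \tag{5.1}$$

In [7, Lemma 4.10] and [1, Lemma 4.1], it is proved under directional regularity, for $\|x-x_0\|\le\varepsilon t^{1/2}$ and residuals at most $\varepsilon t$. In our setting the exponent $1/2$ can be replaced by $1/k$, and regularity is needed only for exceptional directions.

**Theorem 5.1** *Let $Q\subset\mathbf R^m$ be closed and semialgebraic, and let $x_0\in D(\sigma_0)$. Let $F:\Sigma\times\mathbf R^n\to\mathbf R^m$ have a Lipschitz-continuous derivative near $(\sigma_0,x_0)$, and let $F(\sigma_0,\cdot)$ be of class $C^k$ near $x_0$, $k\ge1$. Then there exists a nonzero homogeneous polynomial $\chi$ on $\mathbf R^m$ with the following property.*

*Let $d\in\Sigma$ and $\bar y=-\frac{\partial F}{\partial\sigma}(\sigma_0,x_0)d$. Assume that either*

*(i) $\chi(\bar y)\ne0$, or*

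*(ii) $Q$ is convex and* (1.3) *holds.*

*Then there exist $\varepsilon>0$, $c>0$ and, for each $L>0$, a number $\bar t>0$ such that* (5.1) *holds whenever*

$$0<t\le\bar t,\quad\|\sigma-\sigma_0-td\|\le\varepsilon t,\quad\|x-x_0\|\le Lt^{1/k},\quad\operatorname{dist}(F(\sigma,x),Q)\le\varepsilon t .$$

*If $F(\sigma_0,\cdot)$ is semialgebraic near $x_0$, the theorem also holds with the third inequality replaced by $\|x-x_0\|\le\varepsilon$.*

For right-hand side perturbations, condition (i) holds for almost every $d$.

**Proof.** Let $\Phi$ be the Taylor polynomial of order $k$ of $F(\sigma_0,\cdot)$ at $x_0$. For the last assertion, let $\Phi$ instead be a continuous semialgebraic mapping equal to $F(\sigma_0,\cdot)$ near $x_0$. Apply Theorem 3.1 to $y\mapsto\Phi^{-1}(Q+y)$, and let $\chi$ be the nonzero homogeneous part of lowest degree of $h$.

*Step 1: the model system.* Write $\omega=\operatorname{dist}(\Phi(x)-y,Q)$. We claim that there exist $\kappa>0$ and $c_1>0$ such that

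$$\operatorname{dist}(x,\Phi^{-1}(Q+y))\le c_1\Big(1+\frac{\|x-x_0\|}{t}\Big)\omega \tag{5.2}$$

whenever $0<t\le\kappa$, $\|x-x_0\|\le\kappa$, $\|y-t\bar y\|\le\kappa t$ and $\omega\le\kappa t$.

In case (i), $t^{-\deg\chi}h(t\eta)\to\chi(\eta)$ as $t\to0$, uniformly for $\eta$ near $\bar y$. Hence there is $\kappa_0>0$ such that $\operatorname{dist}(y,\Delta)\ge\kappa_0t$ once $\kappa$ is small enough. After reducing $\kappa$ further, (5.2) follows from (3.1).

In case (ii), we follow the plan of [1, Lemma 4.1]: first move $x$ into the region (1.4), and then apply directional stability. In [1] the first move is made along the segment towards $x_0$. We obtain it from Theorem 2.1 instead.

Let $\delta$ be given by [1, Theorem 2.1] for the mapping $(y,x)\mapsto\Phi(x)-y$. We may assume that $\omega>0$. Choose $\eta$ such that

$$\Phi(x)-t\bar y-\eta\in Q,\qquad\|t\bar y+\eta-y\|=\omega .$$

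Then $\|\eta\|\le2\kappa t$. Put $s=2\omega/\delta\le2\kappa t/\delta$.

Apply Theorem 2.1, with base point $(x_0,0)$, to the multifunction

$$t\mapsto\{(x,\eta)\mid\Phi(x)-t\bar y-\eta\in Q\}.$$

For polynomials in one variable, $r_{\mathcal G}(t,t-s)=O(s/t)$ when $t>0$ is small and $0\le s\le t/2$. So, for small $\kappa$, the coordinatewise estimate (2.3) yields $(\tilde x,\tilde\eta)$ such that

$$\Phi(\tilde x)-(t-s)\bar y-\tilde\eta\in Q,\qquad\|\tilde x-x\|\le C\frac st\|x-x_0\|,\qquad\|\tilde\eta-\eta\|\le C\frac st\|\eta\|\le\frac{\delta s}2 .$$

Since $\omega=\delta s/2$, we conclude that $\Phi(\tilde x)-y\in Q-sB_\delta(\bar y)$. By [1, Theorem 2.1], the distance from $\tilde x$ to $\Phi^{-1}(Q+y)$ is at most a constant times $s$. Adding $\|\tilde x-x\|$ gives (5.2).

*Step 2: the remainder.* We use the Lyusternik iteration. Choose $\varepsilon\le\kappa$ such that $6c_1\varepsilon\le1$ and $\varepsilon\|\frac{\partial F}{\partial\sigma}(\sigma_0,x_0)\|\le\kappa/2$. For $t,\sigma,x$ as in the theorem, put

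$$\rho=t+\|x-x_0\|,\qquad y(\xi)=\Phi(\xi)-F(\sigma,\xi).$$

On $B_{2\rho}(x_0)$, Taylor's formula and the Lipschitz continuity of $F'$ give

$$\|y(\xi)-t\bar y\|\le\frac{\kappa t}2+O(t\rho)+o(\rho^k),\qquad\|y'(\xi)\|\le O(t)+o(\rho^{k-1}).$$

For $t\le1$ we have $\rho^k\le(1+L)^kt$. Hence, for small $\bar t$, we have on this ball

$$2\rho\le\kappa,\qquad\|y(\xi)-t\bar y\|\le\kappa t,\qquad3c_1\frac\rho t\,\|y'(\xi)\|\le\frac12 . \tag{5.3}$$

In the semialgebraic case the $o$-terms are absent, and (5.3) holds as soon as $\varepsilon$ and $\bar t$ are small.

Set $x^0=x$, and let $x^{j+1}$ be a point of $\Phi^{-1}(Q+y(x^j))$ nearest to $x^j$. Put $\omega_j=\operatorname{dist}(F(\sigma,x^j),Q)$. From (5.2) and (5.3) we get, by induction,

$$\|x^{j+1}-x^j\|\le3c_1\frac\rho t\,\omega_j,\qquad\omega_{j+1}\le\|y(x^{j+1})-y(x^j)\|\le\frac{\omega_j}2 .$$

The iterates stay in $B_{2\rho}(x_0)$, because the sum of the steps never exceeds $6c_1\rho\,\omega_0/t\le\rho$. They converge to a point of $D(\sigma)$, and (5.1) follows with $c=6c_1$. ∎

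The last assertion of the theorem fails for general $C^\infty$ data. For the equation $e^{-1/x^2}\sin(1/x)=\sigma$, there are critical points arbitrarily close to 0 with critical values of both signs, and no linear estimate holds at these points.

Our final application concerns problems that are semialgebraic in $x$ but whose data are merely smooth functions of time. We use the following theorem of Ghisi and Gobbino [14]: if $k\ge2$, $u$ is continuous on $[0,1]$, and $|u|^k=|v|$ for some $v\in C^k([0,1])$, then $u$ is absolutely continuous and $u'\in L^q$ for all $1\le q<k/(k-1)$.

**Corollary 5.1** *Under the assumptions of Theorem 4.1, there exists an integer $k\ge3$ with the following property. For every $C^k$ curve $a:[0,1]\to\mathbf R^p$ with values in $S$ there is a function $w$, belonging to $L^q(0,1)$ for all $1\le q<k/(k-1)$, such that*

$$\operatorname{haus}\big(D(a(s)),D(a(t))\big)\le\int_s^tw(\tau)\,d\tau,\qquad0\le s\le t\le1 .$$

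**Proof.** We may take $k\ge3$ in (1.6). Apply the theorem just quoted to the functions $u_g=(g\circ a)^{1/k}$, and put $w=c\sum_{g\in\mathcal G}|u_g'|$. ∎

Thus the optimal value of a semialgebraic program, if continuous on $S$, is absolutely continuous along every sufficiently smooth curve in $S$. The same holds for a continuous unique minimizer. No CQ or second-order condition is needed.

Theorem 4.1 also applies to the roots $\lambda_1,\dots,\lambda_n$ of a monic complex polynomial with coefficients in a ball. By Almgren's embedding [10, Theorem 2.1], the unordered list of roots depends in a bi-Lipschitz way on the increasingly ordered lists $(\operatorname{Re}\zeta\lambda_i)_i$, for finitely many suitable $\zeta\in\mathbf C$. These lists are continuous semialgebraic functions of the coefficients. Hence, in every degree, the unordered list of roots is a Lipschitz function of finitely many radicals of real polynomials in the coefficients. In this case Corollary 5.1 recovers the absolute continuity theorem of [18], though not the optimal exponents of [19].
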